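\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}

\begin{document}
\title{A Short Proof of the Central Limit Theorem for\\
Overlapping Submatrices of Real Wigner Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li, Reed and Soshnikov on the joint Gaussian
fluctuations of linear eigenvalue statistics of finitely many principal submatrices of a real
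symmetric Wigner matrix. The index sets have positive limiting densities, and their pairwise
intersections have limiting densities. We assume a common off-diagonal fourth moment, uniformly
bounded moments of order $4+\varepsilon$, and test functions of Sobolev regularity $s>3/2$.
The proof is a martingale computation with log-determinants far from the real axis.
\end{abstract}

\section{Introduction}

A real Wigner matrix of order $n$ is a matrix $M=n^{-1/2}W$, where $W$ is real symmetric and
its entries on and above the diagonal are independent and centered, with
\begin{equation}\label{entries}
\E W_{jk}^2=1\quad (j<k),\qquad \E W_{jj}^2=\sigma^2 .
\end{equation}
The law of $W_{jk}$ may depend on $j$, $k$ and $n$. The model goes back to Wigner \cite{Wig},
whose semicircle law gives the limit of $n^{-1}\Tr\varphi(M)$. Under moment and smoothness
assumptions, the linear statistic $\Tr\varphi(M)$ has Gaussian fluctuations of order one; see
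\cite{Joh,AZ,BY,BWZ,LP,Shch}.

Borodin \cite{Bor} found the joint fluctuations of several principal submatrices, for polynomial
test functions and entries with the Gaussian fourth moment, and described them by correlated
Gaussian free fields. Kargin \cite{Kar} treated a general fourth moment by counting
non-backtracking paths. He assumed that all moments are finite, and reached $C^1$ test functions
under a Poincar\'e inequality. Li, Reed and Soshnikov \cite{LRS} proved the joint central limit
theorem for test functions in the Sobolev space $\mathcal H_s$, with $s>5/2$ for Gaussian entries
and $s>11/2$ for entries with bounded sixth moments. They use cumulant expansions to derive an
integral equation, and evaluate its right-hand side by asymptotic freeness, enumeration of Dyck
paths and hypergeometric summation.

The purpose of this paper is to prove both theorems of \cite{LRS} by one short argument, which
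needs only $s>3/2$ and $4+\varepsilon$ moments. We start from the test functions
$\log(z-\lambda)$ with $|\Im z|\ge2$, for three reasons. First, inserting a row and column changes
the statistic by the logarithm of one Schur complement, so the martingale increments are, to first
order, quadratic forms in that row. Second, the overlap of two submatrices enters the
covariance of these increments through a scalar linear equation, and the answer appears directly
as a Chebyshev series. Third, differences of these logarithms span a dense subspace of
$\mathcal H_s$.

Another route would be to combine the polynomial results of \cite{Bor,Kar} with Shcherbina's
variance bound \cite{Shch}. Besides the path counting, this calls for a truncation of the
entries and, since polynomials are not in $\mathcal H_s$, for control of the extreme eigenvalues.
Our proof has none of these steps. The only outside results it needs, beyond basic analysis and
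linear algebra, are Burkholder's inequality and the martingale central limit theorem.

The tools come from earlier work. The decomposition along upper-left corners, with its products
of conditioned resolvents and its Riemann sum, is the method of Bai and Yao \cite{BY} for a single
matrix; see also \cite{BWZ,BS}. It has been applied to deformed Wigner matrices in \cite{DF}, and to
Stieltjes transforms of polynomials in Wigner and diagonal matrices in \cite{BCDF}. The extension
from a dense class of test functions is Shcherbina's \cite{Shch}. So is the variance bound behind
it, for which we include a shortened version of her proof. What we add is the treatment of
overlap and conditioning together in Lemma \ref{lem:key}, and the observation that finitely many
distant log-determinants at a time are all one has to study. No tightness in $z$ and no Cauchy
integral representation of the test functions is then required.

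Section 2 contains the statements. Log-determinants are treated in Section 3 and Sobolev test
functions in Section 4. Appendix 1 states the two martingale theorems, and Appendix 2 converts the
covariance to the integral form used in \cite{LRS}.

\section{Statement of Main Results}

In addition to (\ref{entries}), we assume that for some constants $\mu_4$ and $\varepsilon>0$
\begin{equation}\label{moments}
\E W_{jk}^4=\mu_4\quad(j<k),\qquad \sup_{n,j,k}\E|W_{jk}|^{4+\varepsilon}<\infty ,
\end{equation}
and we put $\kappa_4=\mu_4-3$. Fix $d$. Let $B_1,\dots,B_d\subset\{1,\dots,n\}$ be deterministic
sets, depending on $n$, such that the limits
\begin{equation}\label{sets}
\gamma_{lp}=\lim_{n\to\infty}\frac{|B_l\cap B_p|}{n}
\quad\text{exist, and}\quad \gamma_l:=\gamma_{ll}>0 .
\end{equation}
Write $M(B)=(M_{jk})_{j,k\in B}$, $\ \N_l[\varphi]=\Tr\varphi(M(B_l))$, and
$\xi^\circ=\xi-\E\xi$. The space $\mathcal H_s$ is defined by the norm
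\[
\|\varphi\|_s^2=\int_\R(1+|t|)^{2s}|\widehat\varphi(t)|^2\,dt,
\qquad\text{where}\quad \varphi(\lambda)=\int_\R e^{it\lambda}\widehat\varphi(t)\,dt .
\]

The limiting covariance is expressed through the Chebyshev coefficients
\[
(\varphi)_{l,r}=\frac2\pi\int_0^\pi\varphi(2\sqrt{\gamma_l}\cos\theta)\cos r\theta\,d\theta,
\qquad r\ge1 .
\]
With $\beta_{lp}=\gamma_{lp}/\sqrt{\gamma_l\gamma_p}\in[0,1]$, define the bilinear form
\begin{equation}\label{V}
V_{lp}(\varphi,\psi)=\frac14\sum_{r\ge1}c_r\,\beta_{lp}^{\,r}\,(\varphi)_{l,r}(\psi)_{p,r},
\qquad c_1=\sigma^2,\quad c_2=4+2\kappa_4,\quad c_r=2r\ \ (r\ge3).
\end{equation}
For $\varphi\in C^1$, integration by parts and Bessel's inequality give
$\sum_r r^2|(\varphi)_{l,r}|^2\le C\sup_{[-2,2]}|\varphi'|^2$, so the series converges absolutely
for $C^1$ functions. If $s>3/2$, then
$\sup|\varphi'|\le\int|t\widehat\varphi(t)|\,dt\le C_s\|\varphi\|_s$, so $V_{lp}$ is continuous on
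$\mathcal H_s\times\mathcal H_s$.

We begin with log-determinants. Let $\mathcal L$ be the real linear span of the functions
$\lambda\mapsto\log|z-\lambda|$ with $\Im z\ge2$.

\begin{thm}\label{thm:log}
Assume (\ref{entries}), (\ref{moments}) and (\ref{sets}), and let
$\varphi_1,\dots,\varphi_d\in\mathcal L$. As $n\to\infty$, the law of
\begin{equation}\label{vector}
\big(\N_1^\circ[\varphi_1],\dots,\N_d^\circ[\varphi_d]\big)
\end{equation}
converges weakly to the centered Gaussian law with covariance matrix
$\big(V_{lp}(\varphi_l,\varphi_p)\big)_{l,p=1}^d$.
\end{thm}

The main theorem follows from it by approximation.

\begin{thm}\label{thm:main}
Assume (\ref{entries}), (\ref{moments}) and (\ref{sets}), and let $\varphi_1,\dots,\varphi_d$ be
real functions in $\mathcal H_s$ for some $s>3/2$. Then the law of (\ref{vector}) converges weakly
to the centered Gaussian law with covariance matrix
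$\big(V_{lp}(\varphi_l,\varphi_p)\big)_{l,p=1}^d$.
\end{thm}

\begin{rem}
Theorem \ref{thm:main} contains Theorem 2.1 of \cite{LRS} (Gaussian entries, so $\kappa_4=0$, and
$s>5/2$) and Theorem 2.2 of \cite{LRS} (bounded sixth moments and $s>11/2$). The covariance formulas
are matched in Appendix 2. In \cite{LRS} the submatrices are padded with zeros, which does not
affect the centered statistics.
\end{rem}

The overlaps are handled by one lemma on resolvents.

\begin{defn}
For $z\in\C\setminus\R$, let $G^B(z)$ be the matrix $(z-M(B))^{-1}$, extended by zeros to an
$n\times n$ matrix. For $0\le m\le n$, let $\E_m$ be the conditional expectation given the corner
$(W_{ij})_{i,j\le m}$, and let $P_m$ be the projection onto the first $m$ coordinates. For a random
matrix $X$ put
\[
[X]_m=P_m(\E_mX)P_m .
\]
Finally, let $g_l(z)$ be the solution of
\begin{equation}\label{g}
\gamma_l\,g+1/g=z,\qquad \gamma_l|g|^2<1 .
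\end{equation}
\end{defn}

There is exactly one such solution: the two roots have product $1/\gamma_l$, and
$\gamma_l|g|^2=1$ would make $z$ real. Taking imaginary parts in (\ref{g}) gives
$|g_l(z)|\le1/|\Im z|$. We write $\xi\approx\xi'$ if $\E|\xi-\xi'|\to0$ as $n\to\infty$, uniformly
in the row and corner indices involved.

\begin{lem}\label{lem:key}
Assume (\ref{entries}), (\ref{moments}) and (\ref{sets}). Fix $l,p$ and $z,w$ with
$|\Im z|,|\Im w|\ge2$, and set
\[
G=G^{B_l}(z),\quad \wt G=G^{B_p}(w),\quad g=g_l(z),\quad \wt g=g_p(w),\quad
\tau_m=\frac{|B_l\cap B_p\cap\{1,\dots,m\}|}{n}.
\]
Then
\[
\text{\rm(a)}\ \ G_{kk}\approx g\quad(k\in B_l),\qquad\quad
\text{\rm(b)}\ \ \frac1n\Tr\big([G]_m[\wt G]_m\big)\approx
\frac{\tau_m\,g\wt g}{1-\tau_m\,g\wt g}\quad(0\le m\le n).
\]
\end{lem}

Part (b) takes the place of the bilinear form that is computed by free probability in \cite{LRS}.

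\section{Proof of Theorem \ref{thm:log}}

Throughout, $q=2+\varepsilon/2$, and constants $C$ do not depend on $n$, on the index sets or on
the row index. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_\HS$ for the
Hilbert--Schmidt norm.

\subsection{Removing One Row}\label{sec:row}

Let $k\in B$ and $\eta=\Im z\ne0$. Put $G=G^B(z)$ and $R=G^{B\setminus\{k\}}(z)$. Both matrices are
complex symmetric with norm at most $1/|\eta|$, and $R$ is independent of row $k$ of $M$. Let $x$ be
the $k$th column of $M$ with its $k$th coordinate set to zero, and define
$Q(S)=x^TSx-n^{-1}\Tr S$. Suppressing the dependence on $k$, set
\[
v=e_k+Rx,\qquad A=z-M_{kk}-x^TRx,\qquad a=z-\frac1n\Tr R,\qquad \zeta=a-A=M_{kk}+Q(R).
\]
The Schur complement formulas read
\begin{equation}\label{schur}
G=R+\frac{vv^T}{A},\qquad \det(z-M(B))=A\,\det(z-M(B\setminus\{k\})).
\end{equation}
In particular, $G_{kk}=1/A$ and $Ge_k=G_{kk}v$. From $R-R^*=-2i\eta R^*R$ we get
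\begin{equation}\label{imag}
\Im A=\eta\|v\|^2,\qquad \Im a=\eta\big(1+n^{-1}\|R\|_\HS^2\big),
\end{equation}
and therefore
\begin{equation}\label{rank}
|\Tr G-\Tr R|\le\frac{\|v\|^2}{|A|}=\|G-R\|_\HS\le\frac1{|\eta|}.
\end{equation}

The following facts about quadratic forms are standard; see \cite{BS}.

\begin{lem}\label{lem:quad}
Let $S,\wt S$ be deterministic complex matrices whose $k$th row and column vanish. Then
\begin{equation}\label{quad1}
\|Q(S)\|_{L^q}\le Cn^{-1}\|S\|_\HS .
\end{equation}
If $S$ and $\wt S$ are symmetric, then
\begin{equation}\label{quad2}
n^2\,\E\big[Q(S)Q(\wt S)\big]=2\Tr S\wt S+\kappa_4\sum_iS_{ii}\wt S_{ii}.
\end{equation}
\end{lem}

\begin{proof}
Write
\[
Q(S)=\sum_j\Big(S_{jj}\big(x_j^2-n^{-1}\big)+x_j\sum_{i<j}(S_{ij}+S_{ji})x_i\Big).
\]
Both the outer and the inner sum are sums of martingale differences. By (\ref{moments}),
$\|x_j\|_{L^{2q}}\le Cn^{-1/2}$, so applying Burkholder's inequality (\ref{burk}) to each sum gives
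(\ref{quad1}). For indices different from $k$, the variables $x_j^2-n^{-1}$ and $x_ix_j$ $(i<j)$ are
orthogonal, with variances $(\mu_4-1)n^{-2}$ and $n^{-2}$. This gives (\ref{quad2}).
\end{proof}

We apply the lemma conditionally, to matrices that are independent of row $k$. For example,
\begin{equation}\label{zeta}
\|\zeta\|_{L^q}\le Cn^{-1/2}\qquad\text{if }|\eta|\ge2 .
\end{equation}
We also use repeatedly that $\E_k-\E_{k-1}$ annihilates every integrable function of the entries
outside row and column $k$.

\subsection{Proof of Lemma \ref{lem:key}}

For the rest of Section 3, the notation of Subsection \ref{sec:row} refers to $(B_l,z)$, and a tilde
marks the same object for $(B_p,w)$. All resolvents, and the numbers $g,\wt g$, have norm at
most $1/2$.

(a) Let $\delta=\max_{k\in B_l}\E|G_{kk}-g|\le1$. By (\ref{g}),
\[
G_{kk}-g=g\,G_{kk}\,(1/g-A)=g\,G_{kk}\big(n^{-1}\Tr R-\gamma_lg+\zeta\big).
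\]
By (\ref{rank}), (\ref{sets}) and (\ref{zeta}), the last factor has $L^1$ norm at most
$\delta+o(1)$. Hence $\delta\le\delta/4+o(1)$, and $\delta\to0$.

(b) Let $K_m=n^{-1}\Tr([G]_m[\wt G]_m)$. The $k$th diagonal entry of $[G]_m[\wt G]_m$ vanishes unless
$k\in B_l\cap B_p$ and $k\le m$. Fix such a $k$. Since $|G_{kk}-g|\le1$ and $\E\|v\|^4\le C$,
\[
\E\|Ge_k-gv\|^2=\E\big[|G_{kk}-g|^2\|v\|^2\big]\le C\delta^{1/2}\to0 .
\]
Now apply $P_m\E_m$. The coordinates $x_j$ with $j\le m$ belong to the corner. The others are
centered and independent of the corner and $R$ jointly. Thus $P_m\E_mv=e_k+[R]_mx$, and
\[
\E\big\|[G]_me_k-g\,(e_k+[R]_mx)\big\|^2\le C\delta^{1/2}.
\]
The same holds with tildes. The vectors $[G]_me_k$ and $[\wt G]_me_k$ are bounded, and the $k$th
coordinates of $[R]_mx$ and $[\wt R]_mx$ vanish. Taking the bilinear scalar product, we obtain
\[
\big([G]_m[\wt G]_m\big)_{kk}
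\approx g\wt g\,\big(1+x^T[R]_m[\wt R]_mx\big)
\approx g\wt g\,\Big(1+\frac1n\Tr\big([R]_m[\wt R]_m\big)\Big)
\approx g\wt g\,(1+K_m).
\]
The second step is (\ref{quad1}), because $[R]_m[\wt R]_m$ is independent of row $k$ and has
Hilbert--Schmidt norm at most $\sqrt n$. The third step follows from the Cauchy--Schwarz inequality
and the bounds
\begin{equation}\label{swap}
\big\|[G]_m-[R]_m\big\|_\HS\le1,\qquad \big\|[G]_m\big\|_\HS,\ \big\|[R]_m\big\|_\HS\le\sqrt n ,
\end{equation}
which hold for every $m$ (see (\ref{rank})), with or without tildes. Summing over $k$ and dividing
by $n$ gives
\[
K_m\approx\tau_m\,g\wt g\,(1+K_m).
\]
Since $|\tau_mg\wt g|\le1/4$, this proves (b). \qed

\subsection{The Martingale}

Let $f_z(\lambda)=\log(z-\lambda)$, with the principal branch and $|\Im z|\ge2$. For $k\in B_l$,
\[
\Tr f_z(M(B_l))-\Tr f_z(M(B_l\setminus\{k\}))=\log A .
\]
Indeed, the exponentials of the two sides agree by (\ref{schur}), and both sides are continuous in
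$M$ and equal $\log z$ at $M=0$. Neither the second trace nor $a$ involves row $k$, and
$\N_l[f_z]$ does not involve the rows outside $B_l$. Hence
\[
\N_l^\circ[f_z]=\sum_{k=1}^n(\E_k-\E_{k-1})\N_l[f_z]
=\sum_{k\in B_l}(\E_k-\E_{k-1})(\log A-\log a).
\]
Here
\[
\log A-\log a=-b\,\zeta,\qquad b=\int_0^1\frac{dt}{A+t\zeta}.
\]
By (\ref{imag}), $|A+t\zeta|\ge2$ for $0\le t\le1$. So $|b|\le1/2$ and $|b-G_{kk}|\le|\zeta|$, and
Lemma \ref{lem:key}(a) gives $b\approx g$. Being bounded, $b-g$ tends to zero in $L^r$ for every
finite $r$. As $q>2$, H\"older's inequality and (\ref{zeta}) give
$\|(b-g)\zeta\|_{L^2}=o(n^{-1/2})$ uniformly in $k$. Martingale differences are orthogonal, so
replacing $b$ by $g$ changes the whole sum by $o(1)$ in $L^2$. Since $\E_{k-1}\zeta=0$, we conclude
that
\begin{equation}\label{mart}
\Big\|\N_l^\circ[f_z]-\sum_{k=1}^nY_k\Big\|_{L^2}\to0,\qquad
Y_k=-g\,\E_k\zeta=-g\big(M_{kk}+Q([R]_{k-1})\big)\quad(k\in B_l),
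\end{equation}
with $Y_k=0$ for $k\notin B_l$. To compute $\E_k\zeta$ we used that $\E_kR=\E_{k-1}R$, and that
$\E_k$ annihilates $R_{ij}(x_ix_j-\delta_{ij}/n)$ when $i>k$ or $j>k$.

\subsection{The Covariance}

Let $k\in B_l\cap B_p$, $S=[R]_{k-1}$ and $\wt S=[\wt R]_{k-1}$. By (\ref{quad2}),
\[
n\,\E_{k-1}[Y_k\wt Y_k]
=g\wt g\,\Big(\sigma^2+\frac2n\Tr S\wt S+\frac{\kappa_4}{n}\sum_iS_{ii}\wt S_{ii}\Big).
\]
By (\ref{swap}), we may replace $S,\wt S$ by $[G]_{k-1},[\wt G]_{k-1}$ at a cost $O(n^{-1/2})$.
Lemma \ref{lem:key}(b) then evaluates the trace. In the diagonal sum only the $n\tau_{k-1}$ indices
$i<k$ in $B_l\cap B_p$ contribute, and each term is $\approx g\wt g$ by Lemma \ref{lem:key}(a). Thus
\[
n\,\E_{k-1}[Y_k\wt Y_k]\approx g\wt g\;h(\tau_{k-1}g\wt g),\qquad
h(y)=\sigma^2+\frac{2y}{1-y}+\kappa_4y=\sum_{r\ge1}\frac{c_r}{r}\,y^{r-1}.
\]
As $k$ runs through $B_l\cap B_p$, the number $\tau_{k-1}$ runs through $0,1/n,2/n,\dots$, however
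the sets are arranged. So we have a Riemann sum, and in $L^1$
\begin{equation}\label{bracket}
\sum_{k=1}^n\E_{k-1}[Y_k\wt Y_k]\longrightarrow
\int_0^{\gamma_{lp}}g\wt g\;h(\tau g\wt g)\,d\tau
=\sum_{r\ge1}\frac{c_r}{r^2}\,(\gamma_{lp}\,g\wt g)^r=V_{lp}(f_z,f_w).
\end{equation}
For the last equality, note that (\ref{g}) gives
\[
z-2\sqrt{\gamma_l}\cos\theta
=g^{-1}\big(1-\sqrt{\gamma_l}\,ge^{i\theta}\big)\big(1-\sqrt{\gamma_l}\,ge^{-i\theta}\big).
\]
Expanding the logarithm yields $(f_z)_{l,r}=-2(\sqrt{\gamma_l}\,g)^r/r$, which we insert in
(\ref{V}).

Now let $\varphi_1,\dots,\varphi_d\in\mathcal L$. We have
$\log|z-\lambda|=\frac12(f_z+f_{\bar z})(\lambda)$, and replacing $z$ by $\bar z$ conjugates $Y_k$.
By (\ref{mart}), the variable $\sum_l\N_l^\circ[\varphi_l]$ therefore differs by $o(1)$ in $L^2$ from
a sum $\sum_kX_k$ of real martingale differences, where $X_k$ is a fixed finite linear combination
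of variables $Y_k$. By (\ref{zeta}), (\ref{bracket}) and bilinearity,
\[
\sum_k\E|X_k|^q\le Cn^{1-q/2}\to0,\qquad
\sum_k\E_{k-1}X_k^2\to\sum_{l,p}V_{lp}(\varphi_l,\varphi_p)\quad\text{in }L^1 .
\]
Theorem \ref{thm:mclt} gives
\begin{equation}\label{char}
\E\exp\Big(i\sum_l\N_l^\circ[\varphi_l]\Big)\longrightarrow
\exp\Big(-\frac12\sum_{l,p}V_{lp}(\varphi_l,\varphi_p)\Big).
\end{equation}
Each $\varphi_l$ may be multiplied by an arbitrary real number. So the characteristic function of
(\ref{vector}) converges to the required one, and Theorem \ref{thm:log} is proved. \qed

\section{Proof of Theorem \ref{thm:main}}

\subsection{The Variance Bound}

The following bound and the outline of its proof are due to Shcherbina \cite{Shch}. We replace her
estimate involving fractional powers of resolvent entries by the exact integral (\ref{pi}).

\begin{prop}\label{prop:var}
Assume (\ref{entries}) and (\ref{moments}), and let $s>3/2$. There is a constant $C_s$ such that
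$\Var\Tr\varphi(M(B))\le C_s\|\varphi\|_s^2$ for all $n$, all $B\subset\{1,\dots,n\}$ and all
$\varphi\in\mathcal H_s$.
\end{prop}

\begin{proof}
We use the notation of Subsection \ref{sec:row} with $z=u+i\eta$ and any $\eta>0$. Constants do not
depend on $z$, and a prime denotes $d/dz$. Since $R'=-R^2$, we have $A'=v^Tv$ and
$\zeta'=-Q(R^2)$. So $\Tr G-\Tr R=A'/A$, and $a=A+\zeta$ gives
\[
D_k:=\Tr G-\Tr R-\frac{a'}a=\frac1a\Big(\frac{A'}{A}\,\zeta-\zeta'\Big).
\]
We have $|A'/A|\le1/\eta$ by (\ref{rank}), and $\|R^2\|_\HS\le\|R\|_\HS/\eta$. Average over row $k$
first, using (\ref{quad1}), and then apply (\ref{imag}):
\[
\E|D_k|^2\le\frac{C}{n\eta^2}\,\E\,\frac{1+n^{-1}\|R\|_\HS^2}{|a|^2}
=\frac{C}{n\eta^3}\,\E\,\frac{\Im a}{|a|^2}.
\]

We claim that
\begin{equation}\label{pi}
\int_\R\frac{\Im a(u+i\eta)}{|a(u+i\eta)|^2}\,du=\pi .
\end{equation}
Keep $M(B\setminus\{k\})$ fixed. Replace $M_{kk}$ by $0$, and replace $x$ by $n^{-1/2}$ times the sum
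of the vectors of a real orthonormal eigenbasis of $M(B\setminus\{k\})$. For the resulting symmetric
matrix, $A=a$ for all $z$. Hence $1/a$ is a diagonal entry of a resolvent, and so
$1/a=\int(z-\lambda)^{-1}\nu(d\lambda)$ for a probability measure $\nu$. Then
$\Im a/|a|^2=\int\eta\,|z-\lambda|^{-2}\nu(d\lambda)$, and (\ref{pi}) follows.

For $k\in B$ we have $(\E_k-\E_{k-1})\Tr G=(\E_k-\E_{k-1})D_k$, and the other martingale differences
of $\Tr G$ vanish. By orthogonality,
\[
\int_\R\E|(\Tr G(u+i\eta))^\circ|^2\,du\le\sum_{k\in B}\int_\R\E|D_k|^2\,du\le C\eta^{-3}.
\]
Put $\xi(t)=(\Tr e^{itM(B)})^\circ$, so that $|\xi(-t)|=|\xi(t)|$ and
$(\Tr G(z))^\circ=-i\int_0^\infty e^{itz}\xi(-t)\,dt$. By Plancherel's theorem, the last bound becomes
\[
\int_\R e^{-2\eta|t|}\,\E|\xi(t)|^2\,dt\le C\eta^{-3}.
\]
Multiply by $\eta^{2s-1}e^{-2\eta}$ and integrate over $\eta>0$. The right-hand side is integrable
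because $s>3/2$, and we obtain
\[
\int_\R(1+|t|)^{-2s}\,\E|\xi(t)|^2\,dt\le C_s .
\]
It remains to apply the Cauchy--Schwarz inequality to
$(\Tr\varphi(M(B)))^\circ=\int\widehat\varphi(t)\xi(t)\,dt$.
\end{proof}

\subsection{Approximation}

The function
\[
\rho(\lambda)=\log|3i-\lambda|-\log|2i-\lambda|=\int_2^3\frac{\eta\,d\eta}{\lambda^2+\eta^2}
\qquad\text{has}\qquad
\widehat\rho(t)=\frac12\int_2^3e^{-\eta|t|}\,d\eta>0 ,
\]
and all its translates lie in $\mathcal L\cap\mathcal H_s$. We use Wiener's classical argument. If
$\varphi\in\mathcal H_s$ is orthogonal to all these translates, then the integrable function
$(1+|t|)^{2s}\widehat\varphi(t)\widehat\rho(t)$ has zero Fourier transform, so $\varphi=0$. Thus
$\mathcal L\cap\mathcal H_s$ is dense in the Hilbert space of real functions in $\mathcal H_s$.

By Proposition \ref{prop:var}, the left-hand side of (\ref{char}) is a Lipschitz function of the
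real $d$-tuple $(\varphi_1,\dots,\varphi_d)\in\mathcal H_s^d$, uniformly in $n$. The right-hand side
is continuous, as noted after (\ref{V}). Since (\ref{char}) holds on a dense set, it holds for all
real $\varphi_1,\dots,\varphi_d\in\mathcal H_s$. Multiplying the $\varphi_l$ by arbitrary real numbers
completes the proof of Theorem \ref{thm:main}. \qed

\section{Appendix 1}

The first result is Burkholder's inequality \cite[Theorem 2.10]{HH}, followed by the triangle
inequality in $L^{q/2}$.

\begin{thm}
For $q\ge2$ there is a constant $C_q$ such that all real or complex martingale differences
$X_1,\dots,X_n$ satisfy
\begin{equation}\label{burk}
\Big\|\sum_kX_k\Big\|_{L^q}^2\le C_q\sum_k\|X_k\|_{L^q}^2 .
\end{equation}
\end{thm}

The second is the martingale central limit theorem \cite[Theorem 35.12]{Bil}, under Lyapunov's
condition.

\begin{thm}\label{thm:mclt}
For each $n$, let $X_{n1},\dots,X_{nn}$ be real martingale differences with respect to a filtration
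$(\mathcal F_{nk})_{k=0}^n$. Suppose that $\sum_k\E|X_{nk}|^q\to0$ for some $q>2$, and that
$\sum_k\E[X_{nk}^2\mid\mathcal F_{n,k-1}]$ converges in $L^1$ to a constant $V$. Then $\sum_kX_{nk}$
converges in distribution to $N(0,V)$.
\end{thm}

The case $V=0$ is included, since the sum then tends to zero in $L^2$.

\section{Appendix 2}

We check that (\ref{V}) agrees with the integral expressions of \cite{LRS}, by a computation of the
same kind as the one made there. For $\varphi,\psi\in C^1$ the identity is
\begin{align}
V_{lp}(\varphi,\psi)
={}&\frac1{\pi^2}\int_{\Gamma_l}\int_{\Gamma_p}
\varphi'\Big(z+\frac{\gamma_l}z\Big)\psi'\Big(w+\frac{\gamma_p}w\Big)
\log\Big|\frac{\gamma_{lp}-zw}{\gamma_{lp}-z\bar w}\Big|
\Big(1-\frac{\gamma_l}{z^2}\Big)\Big(1-\frac{\gamma_p}{w^2}\Big)\,dw\,dz\nonumber\\
&+\frac{(\sigma^2-2)\gamma_{lp}}{4\pi^2\gamma_l\gamma_p}\,I_l(\varphi)I_p(\psi)
+\frac{\kappa_4\gamma_{lp}^2}{2\pi^2\gamma_l^2\gamma_p^2}\,J_l(\varphi)J_p(\psi).\label{gff}
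\end{align}
Here $\Gamma_l$ is the upper half of the circle $|z|^2=\gamma_l$, oriented counterclockwise, and
\[
I_l(\varphi)=\int_{-2\sqrt{\gamma_l}}^{2\sqrt{\gamma_l}}
\frac{\lambda\,\varphi(\lambda)}{\sqrt{4\gamma_l-\lambda^2}}\,d\lambda,\qquad
J_l(\varphi)=\int_{-2\sqrt{\gamma_l}}^{2\sqrt{\gamma_l}}
\frac{(2\gamma_l-\lambda^2)\,\varphi(\lambda)}{\sqrt{4\gamma_l-\lambda^2}}\,d\lambda .
\]
The logarithmic kernel is that of Borodin's correlated Gaussian free fields \cite{Bor}.

Put $\beta=\beta_{lp}$, $z=\sqrt{\gamma_l}\,e^{i\theta}$ and $w=\sqrt{\gamma_p}\,e^{i\omega}$. Then
\[
\log\Big|\frac{\gamma_{lp}-zw}{\gamma_{lp}-z\bar w}\Big|
=\log\Big|\frac{1-\beta e^{i(\theta+\omega)}}{1-\beta e^{i(\theta-\omega)}}\Big|
=2\sum_{r\ge1}\frac{\beta^r}{r}\sin r\theta\,\sin r\omega .
\]
The series converges in $L^2([0,\pi]^2)$, also when $\beta=1$, so it can be integrated term by term.
We have $\varphi'(z+\gamma_l/z)(1-\gamma_l/z^2)\,dz=d\,\varphi(2\sqrt{\gamma_l}\cos\theta)$, and
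integration by parts gives
\[
\int_0^\pi\sin r\theta\;d\,\varphi(2\sqrt{\gamma_l}\cos\theta)=-\frac{\pi r}{2}\,(\varphi)_{l,r}.
\]
So the double integral term in (\ref{gff}) equals
$\frac12\sum_{r\ge1}r\beta^r(\varphi)_{l,r}(\psi)_{p,r}$. The substitution
$\lambda=2\sqrt{\gamma_l}\cos\theta$ gives $I_l(\varphi)=\pi\sqrt{\gamma_l}\,(\varphi)_{l,1}$ and
$J_l(\varphi)=-\pi\gamma_l\,(\varphi)_{l,2}$. The other two terms are therefore
\[
\frac{\sigma^2-2}{4}\,\beta\,(\varphi)_{l,1}(\psi)_{p,1}
\qquad\text{and}\qquad
\frac{\kappa_4}{2}\,\beta^2\,(\varphi)_{l,2}(\psi)_{p,2}.
\]
The three terms add up to (\ref{V}).

\end{document}
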